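# Necessary and Sufficient Conditions for Uniform Convergence Rates of Local Constant Kernel Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly when the local constant estimators of Lee (2014), which include the Nadaraya-Watson estimator, attain a prescribed uniform rate. The data are IID with a scalar regressor, and the kernel is Lipschitz and, with its derivative, rapidly decreasing. On an open interval we assume only that the regression $m$ is continuous, the design density $f$ is continuous and positive, and the conditional variance is locally bounded. Let $\rho>0$ be a non-integer below the order of the kernel, and let the bandwidth be proportional to $(\log n/n)^{1/(2\rho+1)}$. The rate $(\log n/n)^{\rho/(2\rho+1)}$ then holds in probability, uniformly on compact subsets, if and only if three local conditions hold: $m\in\mathcal B^\rho_{\infty,\infty}$; $m^{(l)}f\in\mathcal B^{\rho-l}_{\infty,\infty}$ for $1\le l<\rho$; and the error tail is $O(y^{-2-1/\rho}(\log y)^{1+1/\rho})$. With an additional explicit saturation condition, the equivalence holds for every $\rho>0$.

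**Keywords and phrases.** Besov space, converse theorem, local constant estimation, maxiset, uniform convergence.

**JEL classifications.** C13; C14.

**AMS-MS classifications.** 62G08, 62G20, 41A27.

## 1 Introduction

Suppose we observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)$ of real random variables, where $X$ has density $f$ and
$$Y=m(X)+u,\qquad E[u\mid X]=0. \tag{1}$$
From a seed kernel $K$ and an integer $k\ge1$, Mynbaev and Martins-Filho (2010) built the kernel
$$M_k(\psi)=-\frac1{c_{k,0}}\sum_{1\le|i|\le k}\frac{c_{k,i}}{|i|}K\Big(\frac\psi i\Big),\qquad c_{k,i}=(-1)^{i+k}\binom{2k}{i+k}.$$
Lee (2014) used it to define the local constant estimator
$$\hat m_k(x)=\frac{1}{nh_n\hat f_k(x)}\sum_{t=1}^nM_k\Big(\frac{X_t-x}{h_n}\Big)Y_t,\qquad \hat f_k(x)=\frac1{nh_n}\sum_{t=1}^nM_k\Big(\frac{X_t-x}{h_n}\Big). \tag{2}$$
We put $\hat m_k(x)=0$ when $\hat f_k(x)=0$. For $k=1$ and symmetric $K$, this is the Nadaraya-Watson (NW) estimator. Theorem 9 of Lee (2014) states that, on compact sets $G$,
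$$\sup_{x\in G}|\hat m_k(x)-m(x)|=O_p\Big(h_n^r+\Big(\frac{\log n}{nh_n}\Big)^{1/2}\Big) \tag{3}$$
when $f$ lies in the Besov space $\mathcal B^r_{\infty,q}$, $r<2k$, and $m$ has smoothness greater than $r$.

Like (3), the usual bounds for ratio estimators treat the numerator and the denominator separately. They give sufficient conditions in terms of the smoothness of $f$ and $mf$; see Hansen (2008) and, for integrated risk, Comte and Marie (2021). The classical NW bias coefficient $m''+2m'f'/f$ (Fan (1992)) shows that $f$ may be one derivative rougher than $m$, but does not say what is necessary. For the stochastic term, Einmahl and Mason (2005, Theorem 2) obtained an almost sure bound that is multivariate and uniform in the bandwidth. At the bandwidth $(\log n/n)^{1/(2\rho+1)}$ it requires a bounded conditional moment of order $2+1/\rho$.

Necessary conditions are known for estimators without a denominator. Kerkyacharian and Picard (1993) found them for density estimation. The closest earlier result is Theorem 4 of Bertin and Rivoirard (2009). In Gaussian white noise, and for non-integer $\rho$, they show that a kernel estimator of sufficient order attains the uniform rate $(\log n/n)^{\rho/(2\rho+1)}$ exactly on $\mathcal B^\rho_{\infty,\infty}$. Such results rest on converse theorems for convolution operators; see also Shapiro (1968) and Lamy and Mironescu (2015). Those theorems do not apply to (2). Its bias involves the two unknown functions $m$ and $f$ jointly, and the roughness of one might cancel that of the other.

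Our first contribution is a converse theorem for this bias (Theorem 2). Starting from continuity of $m$ and continuity and positivity of $f$, we prove that a locally uniform bias of order $h^\rho$ forces
$$m\in\mathcal B^\rho_{\infty,\infty}\quad\text{and}\quad m^{(l)}f\in\mathcal B^{\rho-l}_{\infty,\infty}\ \ (1\le l<\rho)\qquad\text{locally}. \tag{4}$$
We know of no earlier result of this kind, even for the NW estimator.

Our second contribution, and the main result, replaces (3) by an equivalence (Theorem 5). Take $h_n=c(\log n/n)^{1/(2\rho+1)}$. The uniform rate $h_n^\rho$ holds if and only if (4), a tail condition on $u$, and a saturation condition hold. The last condition is void for non-integer $\rho<2k$.

Third, we draw consequences. Under the smoothness assumptions of Lee (2014), the exponent $r$ in (3) rises to any $\rho<2k$ that exceeds neither $r+1$ nor the smoothness of $m$. For heavy-tailed errors, however, (3) needs a further term. If $f$ is Hölder of some positive order, the NW estimator with a second-order kernel has bias $O(h^2)$ exactly when $m'$ and $m'f$ are Zygmund functions and $m'f^2$ is Lipschitz, all locally. This can happen while $f$ and $m'$ are nowhere differentiable.

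The results concern one regressor, interior compact sets, locally bounded conditional variance and convergence in probability. We require faster decay of $K$ than Lee (2014) does. The rate in Theorem 5 is the minimax rate of Stone (1982), which local polynomials attain without smoothness of $f$. What is new is the exact set of distributions on which (2) attains it.

Section 2 sets out the function spaces, assumptions and auxiliary results. Section 3 states the theorems, Section 4 gives examples, and Section 5 concludes. Proofs are in the Appendix.

## 2 Besov spaces and kernel sums

### 2.1 Finite differences and Besov spaces

Write $\|g\|_G=\sup_G|g|$, $\iota=\sqrt{-1}$, and
$$W_h[g](x)=\int W(\psi)g(x+h\psi)\,d\psi,\quad \widetilde W(\xi)=\int W(\psi)e^{\iota\xi\psi}d\psi,\quad \delta_h[g](x)=\frac{g(x+h)-g(x)}h .$$
Let $\Delta_h^{2\ell}g(x)=\sum_{|i|\le\ell}c_{\ell,i}\,g(x+ih)$. For $s>0$ and $1\le q\le\infty$, the space $\mathcal B^s_{\infty,q}$ consists of the bounded continuous $g$ on $\mathbb R$ for which $h^{-s}\|\Delta_h^{2\ell}g\|_\infty\in L^q((0,\infty),dh/h)$, where $2\ell>s$.

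For an open interval $I$, we write $g\in\mathcal B^s_{\infty,q}(I)$ if $\chi g\in\mathcal B^s_{\infty,q}$ for every $\chi\in C_c^\infty(I)$. Put $\mathcal Z^s(I)=\mathcal B^s_{\infty,\infty}(I)$. This is the local Hölder class for non-integer $s$, and the local Zygmund class for $s=1$.

Fix an even real Schwartz function $\varphi$ with $\widetilde\varphi=1$ on $[-1,1]$ and $\widetilde\varphi=0$ outside $[-2,2]$. Define $\phi$ by $\widetilde\phi(\xi)=\widetilde\varphi(\xi)-\widetilde\varphi(2\xi)$, so that $\phi_h$ annihilates polynomials. Set $\Pi_0g=\varphi_1[g]$ and $\Pi_jg=\phi_{2^{-j}}[g]$ for $j\ge1$. For bounded continuous $g$ we have $g=\sum_j\Pi_jg$ pointwise, and
$$g\in\mathcal B^s_{\infty,q}\iff\big(2^{js}\|\Pi_jg\|_\infty\big)_{j\ge0}\in\ell^q \tag{5}$$
(Triebel (1983), Sections 2.3.1 and 2.5.12). Moreover,
$$(\Pi_jg)^{(i)}=2^{ji}\Lambda^i_{2^{-j}}[\Pi_jg], \tag{6}$$
where $\Lambda^i$ is the Schwartz function with transform $(\iota\xi)^i\widetilde\varphi(\xi/2)$. In particular, $g\in\mathcal B^s_{\infty,q}$ implies $g^{(i)}\in\mathcal B^{s-i}_{\infty,q}$ for $i<s$. The local spaces are closed under products and under composition with smooth functions (Bahouri et al. (2011), Section 2.8).

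We write $\eta(h)=O_q(h^s)$ if there is $(c_j)\in\ell^q$ such that $|\eta(h)|\le c_j2^{-js}$ whenever $2^{-j-1}<h\le2^{-j}$ and $j$ is large. The bound holds *along* $h_n$ if this is required only for $h\in\{h_n\}$. Thus $O_\infty$ is the ordinary $O$, and $O_q(h^s)$ implies $o(h^s)$ when $q<\infty$.

The next two lemmas are standard facts, stated in the form we need.

**Lemma 1.** *(a) Let $g\in\mathcal B^s_{\infty,q}$ and $L=\lfloor s\rfloor$. There are polynomials $P_{x,h}$ of degree at most $L$ such that, for integers $0\le i<s$,*
$$\sup_{x,v\in\mathbb R}\frac{|(g-P_{x,h})^{(i)}(x+hv)|}{(1+|v|)^{L+1}}=O_q(h^{s-i}).$$
*(b) If $g\in\mathcal B^1_{\infty,\infty}$, then $\|\delta_h[g]-\delta_{h'}[g]\|_\infty=O(1)$ uniformly in $h'\in[h/2,2h]$, and $\|\delta_h[g]\|_\infty=O(|\log h|)$, as $h\to0$.*

**Lemma 2.** *Let $g$ be bounded and continuous on $\mathbb R$, let $U$ be an open interval, and let $s>0$. If $(2^{js}\|\Pi_jg\|_G)_j\in\ell^q$ for every compact $G\subset U$, then $g\in\mathcal B^s_{\infty,q}(U)$.*

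### 2.2 Kernel sums and density estimation

From now on $I$ is a fixed open interval, and $G$ ranges over its compact subintervals.

**Assumption 1:** The pairs $(X_t,Y_t)$ are IID, $X$ has density $f$, and $E|Y|<\infty$.

**Assumption 2:** On $I$: (1) $m$ and $f$ are continuous; (2) $f>0$; (3) $\sigma^2(x)=E[u^2\mid X=x]$ is locally bounded.

**Assumption 3:** (1) $K$ is Lipschitz and $\int K=1$; (2) for every $j$, $|K(\psi)|+|K'(\psi)|\le C_j(1+|\psi|)^{-j}$ almost everywhere.

**Assumption 4:** $h_n\to0$ and $nh_n/\log n\to\infty$.

The Gaussian, Epanechnikov and triangular kernels satisfy Assumption 3. We fix $k$ and write $M=M_k$, which is symmetric and also satisfies Assumption 3. Its moments $\mu_j=\int\psi^jM(\psi)d\psi$ are
$$\mu_j=-c_{k,0}^{-1}\sum_ic_{k,i}\,i^j\int\psi^jK(\psi)d\psi,\qquad j\ge1.$$
Hence $\mu_j=0$ for $1\le j<2k$. In particular, $M_k$ is a higher-order kernel when $k\ge2$.

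Define the operators
$$A_{0,h}g=M_h[g]-g,\qquad A_{l,h}g(x)=\frac{(-1)^{l+1}}{l!}\int\psi^lM(\psi)g(x+h\psi)\,d\psi\quad(l\ge1).$$
The following lemma is the key to the converse. It recovers several unknown functions, within a frequency band, from a single linear combination observed at finitely many bandwidths. The case $L=0$ is the division argument of Shapiro (1968).

**Lemma 3.** *Let Assumption 3 hold and let $L\ge0$ be an integer. There are an integer $J$ and a compact cube $\mathcal T\subset(0,\infty)^J$ with nonempty interior that have the following property. For each $\tau\in\mathcal T$ there are functions $\Gamma^{l\nu}$ such that*
$$\phi_h[g_l]=\sum_{\nu=1}^J\Gamma^{l\nu}_h\Big[\sum_{i=0}^L\tau_\nu^{\,i}A_{i,\tau_\nu h}\,g_i\Big],\qquad 0\le l\le L, \tag{7}$$
*for all $h>0$ and all continuous $g_0,\dots,g_L$ of polynomial growth. For each $j$, the integrals $\int|\Gamma^{l\nu}(v)|(1+|v|)^jdv$ are bounded uniformly in $\tau\in\mathcal T$.*

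For $p\ge2$ and $\kappa\ge0$ we introduce a tail condition.

**Condition T$(p,\kappa)$:** For every $G$, $P(X\in G,\ |u|>y)=O(y^{-p}(\log y)^\kappa)$ as $y\to\infty$.

For $V=1$ or $V=Y$, let $\Sigma_n^V(x)$ denote $\sum_tV_tM((X_t-x)/h_n)$ minus its expectation.

**Lemma 4.** *Let Assumptions 1–4 hold. For every $G$ and every $j$:*

*(a) $\|\Sigma_n^1\|_G=O_p\big((nh_n\log n)^{1/2}+nh_n^j\big)$, and $\|\hat f_k-f\|_G=o_p(1)$;*

*(b) under T$(p,\kappa)$, $\|\Sigma_n^Y\|_G=O_p\big((nh_n\log n)^{1/2}+(n\log^\kappa n)^{1/p}+nh_n^j\big)$.*

## 3 Local constant estimator

The denominator in (2) can be close to zero, so $\hat m_k(x)$ need not be integrable. As in Einmahl and Mason (2005), we define the bias through the ratio of expectations:
$$B_h=\frac{M_h[mf]}{M_h[f]}-m=\frac{N_h}{M_h[f]},\qquad N_h(x)=\int M(\psi)\,[m(x+h\psi)-m(x)]\,f(x+h\psi)\,d\psi .$$
Since $M_h[f]\to f>0$ uniformly on $G$, the norms $\|B_h\|_G$ and $\|N_h\|_G$ have the same order. Throughout, $\rho>0$ and $1\le q\le\infty$.

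**Condition R$(\rho,q)$:** $m\in\mathcal B^\rho_{\infty,q}(I)$, and $F_l:=m^{(l)}f\in\mathcal B^{\rho-l}_{\infty,q}(I)$ for every integer $1\le l<\rho$.

We abbreviate R$(\rho,\infty)$ to R$(\rho)$. Under this condition define
$$a_j=\sum_{l=1}^j(-1)^{l+1}\binom jlF_l^{(j-l)},\qquad 1\le j<\rho .$$
For smooth $m$ and $f$ this is the familiar coefficient $(mf)^{(j)}-mf^{(j)}$, but the form above requires no derivative of $f$. When $\rho$ is an integer, the role of the last coefficient is played by
$$D_h(x)=\mu_\rho\sum_{l=1}^{\rho-1}(-1)^{l+1}\binom\rho l\delta_h\big[F_l^{(\rho-l-1)}\big](x)+(-1)^{\rho+1}\delta_h\big[m^{(\rho-1)}\big](x)\int\psi^\rho M(\psi)f(x+h\psi)\,d\psi .$$

**Theorem 1.** *Let Assumptions 1–3 and R$(\rho,q)$ hold. Then, uniformly on each $G$,*
$$N_h=\sum_{1\le j<\rho}\frac{\mu_jh^j}{j!}a_j+\frac{h^\rho}{\rho!}D_h+O_q(h^\rho), \tag{8}$$
*where the term containing $D_h$ is present only if $\rho$ is an integer.*

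The next theorem shows that R$(\rho,q)$ cannot be weakened.

**Theorem 2.** *Let Assumptions 1–3 hold, and let $h_n\to0$ with $h_{n+1}/h_n\to1$. If $\|B_h\|_G=O_q(h^\rho)$ along $h_n$ for every $G$, then R$(\rho,q)$ holds.*

The explicit terms in (8) are controlled by a saturation condition.

**Condition S$(\rho)$:** (1) $\mu_ja_j\equiv0$ on $I$ for $1\le j<\rho$; (2) if $\rho$ is an integer, then $\|D_h\|_G=O(1)$ as $h\to0$, for every $G$.

Suppose $f$ is locally Hölder of some order $\gamma\in(0,1]$. By Lemma 1(b), replacing the integral in $D_h$ by $\mu_\rho f(x)$ then changes $D_h$ by only $O(h^\gamma|\log h|)$.

Call $\rho$ *subcritical* if $\rho<2k$ and either $\rho$ is not an integer or $f$ is locally Hölder of some positive order. For subcritical $\rho$, the whole right side of (8) is $O_q(h^\rho)$, and **S$(\rho)$ holds automatically under R$(\rho)$**.

Call a sequence $h_n\to0$ *regular* if $h_{n+1}/h_n=1+O(1/|\log h_n|)$. Every sequence $cn^{-a}(\log n)^b$ with $a,c>0$ is regular.

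**Theorem 3.** *Let Assumptions 1–3 hold and let $h_n$ be regular. The following are equivalent:*

*(i) $\|B_{h_n}\|_G=O(h_n^\rho)$ for every $G$;*

*(ii) $\|B_h\|_G=O(h^\rho)$ as $h\to0$, for every $G$;*

*(iii) R$(\rho)$ and S$(\rho)$ hold.*

*If $\rho$ is subcritical, then $\|B_h\|_G=O_q(h^\rho)$ for every $G$ if and only if R$(\rho,q)$ holds.*

We now turn from the bias to the estimator.

**Theorem 4.** *Let Assumptions 1–4 hold.*

*(a) Under R$(\rho)$, S$(\rho)$ and T$(p,\kappa)$, for every $G$,*
$$\|\hat m_k-m\|_G=O_p\Big(h_n^\rho+\Big(\frac{\log n}{nh_n}\Big)^{1/2}+\frac{(n\log^\kappa n)^{1/p}}{nh_n}\Big). \tag{9}$$

*(b) Let $h_n$ be regular with $\liminf nh_n^{2\rho+1}>0$. If $\hat m_k(x_n)-m(x_n)=O_p(h_n^\rho)$ for every $G$ and every nonrandom sequence $x_n\in G$, then R$(\rho)$ and S$(\rho)$ hold.*

At the bandwidth that balances the first two terms of (9), all three conditions are necessary.

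**Theorem 5 (main result).** *Let Assumptions 1–3 hold, let $k\ge1$ and $\rho>0$, and let $h_n=c(\log n/n)^{1/(2\rho+1)}$ with $c>0$. Then*
$$\|\hat m_k-m\|_G=O_p\Big(\Big(\frac{\log n}n\Big)^{\rho/(2\rho+1)}\Big)\quad\text{for every }G \tag{10}$$
*if and only if R$(\rho)$, S$(\rho)$ and T$(2+1/\rho,\,1+1/\rho)$ all hold.*

The necessity of the tail condition comes from the largest summand, through Lévy's inequality. Giné et al. (2004) obtained tail conditions of this type for weighted density estimators.

The first corollary returns to the setting of (3).

**Corollary 1.** *Let Assumptions 1–3 hold.*

*(a) If $f\in\mathcal Z^r(I)$ and $m\in\mathcal Z^\beta(I)$ with $r,\beta>0$, then R$(\rho)$ and S$(\rho)$ hold for every $\rho<2k$ with $\rho\le\min(\beta,r+1)$.*

*(b) If $\rho>1$ and $m$ has a continuous derivative with no zero in $I$, then R$(\rho)$ holds if and only if $m\in\mathcal Z^\rho(I)$ and $f\in\mathcal Z^{\rho-1}(I)$.*

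In Lee (2014) one has $r<\min(\beta,2k)$, so part (a) always gives an exponent larger than $r$. Part (b) and Theorem 2 show that $r+1$ cannot be increased in general. The second corollary treats the classical NW rate.

**Corollary 2.** *Let Assumptions 1–3 hold, let $k=1$ and $\int\psi^2K(\psi)d\psi\neq0$, and let $f$ be locally Hölder of some positive order on $I$. Then $\|B_h\|_G=O(h^2)$ for every $G$ if and only if $m$ is continuously differentiable and*
$$m'\in\mathcal Z^1(I),\qquad m'f\in\mathcal Z^1(I),\qquad m'f^2\text{ is locally Lipschitz on }I. \tag{11}$$
*With $h_n=c(\log n/n)^{1/5}$, the rate $(\log n/n)^{2/5}$ in (10) holds if and only if (11) and T$(5/2,3/2)$ hold.*

Finally, Condition R gives asymptotic normality under weaker smoothness than Theorem 10 of Lee (2014). For finite $q$, no undersmoothing is needed.

**Theorem 6.** *Let Assumptions 1–4 and R$(\rho,q)$ hold with $\rho$ subcritical, and let $x\in I$. Suppose that $\sigma^2$ is continuous at $x$, and that $E[|u|^{2+\delta}\mid X=\cdot\,]$ is bounded near $x$ for some $\delta>0$. Suppose also that $nh_n^{2\rho+1}=O(1)$ if $q<\infty$, and $nh_n^{2\rho+1}\to0$ if $q=\infty$. Then*
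$$\sqrt{nh_n}\,\big(\hat m_k(x)-m(x)\big)\xrightarrow{d}\mathcal N\Big(0,\frac{\sigma^2(x)}{f(x)}\int M_k^2(\psi)d\psi\Big).$$

## 4 Examples

In Examples 1–3, $X$ takes values in $I=(-1,1)$, and $u$ is standard normal and independent of $X$.

**Example 1: critical points compensate for a rough design.** Let $m(x)=x^d$ for an integer $1\le d<2k$, and let $f(x)\propto1+|x|^{1/2}$. For $l\le d$, the nonsmooth part of $F_l$ is a nonzero multiple of $x^{d-l}|x|^{1/2}$. For $l>d$, $F_l=0$. Hence (10) holds if and only if $\rho\le d+1/2$. The exponent in (3) is only $1/2$, and Corollary 1(a) gives only $3/2$.

**Example 2: second-order bias without second derivatives.** Let $f(x)\propto2+\sum_{j\ge1}2^{-j}\cos(2^jx)$ and $m'=f^{-2}$. By (5), $f\in\mathcal Z^1(I)$, so $m'$ and $m'f=1/f$ also lie in $\mathcal Z^1(I)$. Since $m'f^2=1$, (11) holds, and the NW estimator of Corollary 2 attains the rate $(\log n/n)^{2/5}$. Yet $f$ is nowhere differentiable (Hardy (1916)), and therefore so is $m'$.

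**Example 3: the conditions with $l\ge2$ are not redundant.** Take $\zeta\in C_c^\infty(-1/4,1/4)$ with $0\le\zeta\le1$ and $\zeta=1$ near $0$. Put $\zeta_j(x)=\zeta(2^jx-1)$, $\epsilon_j=2^{-j^3}$ and $p_j(x)=(x-2^{-j})^2+\epsilon_j^2$. Let
$$m'=\sum_{j\ge1}2^{-j^2}\zeta_jp_j,\qquad f\propto1+\sum_{j\ge1}2^{-j}\epsilon_j^2\,\zeta_j/p_j .$$
The $\zeta_j$ have disjoint supports, so $f$ is continuous and both $m$ and $m'f$ are infinitely differentiable.

At $x=2^{-j}+\epsilon_jv$, with $v$ bounded and $j$ large, $m''f$ is a linear function plus a fixed nonzero multiple of $2^{-j^2-j}\epsilon_j\,v/(1+v^2)$. Its differences of any fixed order at least two, with step $\epsilon_j$, therefore reach the order $2^{-j^2-j}\epsilon_j$. Thus $m''f\notin\mathcal Z^s(I)$ for $s>1$, and (10) fails for every $\rho>3$ and every $k$.

**Example 4: Student errors.** Let $X$ be standard normal and $m=0$. Let $u$ be independent of $X$, with a Student distribution with $\nu>2$ degrees of freedom. Then (10) holds if and only if $\nu\ge2+1/\rho$. At equality the moment of order $2+1/\rho$ is infinite, so the moment condition of Einmahl and Mason (2005) fails.

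The case $\nu=3$, $r=\rho=1/2$ shows that (3) can fail under the $2+\delta$ moments assumed in Lee (2014). Here the lower bound on $f$ in that paper is read locally, since no density on $\mathbb R$ satisfies it globally. The third term of (9) therefore cannot be omitted.

## 5 Summary

Under Assumptions 1–3, and at the usual bandwidth, we have characterized the distributions on which a local constant estimator attains the locally uniform rate $(\log n/n)^{\rho/(2\rho+1)}$. For non-integer $\rho<2k$, the smoothness of the design matters only through the products $m^{(l)}f$. For other $\rho$, Condition S must be added. The errors must satisfy a tail bound that is slightly weaker than a finite moment of order $2+1/\rho$. Several regressors, boundary points and data-driven bandwidths are not covered.

## Appendix - Proofs

The letters $C$ and $c$ denote positive constants, and $(c_j)$ denotes a nonnegative sequence in $\ell^q$. They may change from line to line, but never depend on $x$, $h$, $n$ or the polynomial $P$.

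### Lemma 1

*Proof.* (a) Let $2^{-j-1}<h\le2^{-j}$, and let $P_{x,h}$ be the Taylor polynomial of degree $L$ of $\sum_{\nu\le j}\Pi_\nu g$ at $x$. By (5) and (6), $\|(\Pi_\nu g)^{(i)}\|_\infty\le c_\nu2^{\nu(i-s)}$ for $i\le L+1$. For $i<s$, Taylor's theorem gives
$$|(g-P_{x,h})^{(i)}(x+hv)|\le\sum_{\nu>j}c_\nu2^{\nu(i-s)}+|hv|^{L+1-i}\sum_{\nu\le j}c_\nu2^{\nu(L+1-s)} .$$
The right side is at most $2^{-j(s-i)}(1+|v|)^{L+1}\sum_\nu2^{-\epsilon|\nu-j|}c_\nu$, where $\epsilon=\min(s-i,L+1-s)>0$. The last sum is an $\ell^q$ sequence in $j$ by Young's inequality.

(b) Apply (a) with $s=1$. Then $P_{x,h}$ is affine, and $\delta_{h'}[g](x)=P_{x,h}'+O(1)$ for $h/2\le h'\le2h$. This proves the first claim. Summing it over dyadic scales proves the second. □

### Lemma 2

*Proof.* Let $\chi\in C_c^\infty(U)$, let $G\subset U$ be a compact neighborhood of its support, and let $2\ell>s$. For $x\in\operatorname{supp}\chi$, split the integral in (6) according to whether $x+2^{-j}\psi\in G$. Since $\|\Pi_jg\|_\infty\le C$ and $\Lambda^i$ decreases rapidly,
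$$|(\Pi_jg)^{(i)}(x)|\le C2^{ji}\big(\|\Pi_jg\|_G+2^{-j(s+1)}\big),\qquad i\le2\ell .$$
By the Leibniz rule, $\|\Delta_h^{2\ell}(\chi\Pi_jg)\|_\infty\le c_j2^{-js}\min\{1,(2^jh)^{2\ell}\}$. Summing over $j$ and using Young's inequality gives $\|\Delta_h^{2\ell}(\chi g)\|_\infty=O_q(h^s)$. □

### Lemma 3

*Proof.* The operator $\tau^lA_{l,\tau h}$ multiplies the function $y\mapsto e^{\iota\xi y/h}$ by $\alpha_l(\tau,\xi)$, where
$$\alpha_0(\tau,\xi)=\widetilde M(\tau\xi)-1,\qquad\alpha_l(\tau,\xi)=-\frac{(\iota\tau)^l}{l!}\widetilde M^{(l)}(\tau\xi)\quad(l\ge1).$$

We claim that, for fixed $\xi\ne0$, the functions $\alpha_0(\cdot,\xi),\dots,\alpha_L(\cdot,\xi)$ are linearly independent on $(0,\infty)$. Put $z(t)=\widetilde M(\xi e^t)-1$ and $\partial=d/dt$. Then $\alpha_0(e^t,\xi)=z(t)$. For $l\ge1$, $\alpha_l(e^t,\xi)$ is a nonzero constant multiple of $\partial(\partial-1)\cdots(\partial-l+1)z(t)$.

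These differential operators have distinct orders. A nontrivial linear relation would therefore make $z$ a solution on $\mathbb R$ of a nontrivial homogeneous linear equation with constant coefficients. Being bounded, $z$ would be a finite sum $\sum_ib_ie^{\iota\lambda_it}$ with distinct real $\lambda_i$. Since $z(t)\to0$ as $t\to-\infty$,
$$\sum_i|b_i|^2=\lim_{T\to\infty}\frac1T\int_{-T}^0|z(t)|^2dt=0 .$$
But $z(t)\to-1$ as $t\to\infty$, by the Riemann–Lebesgue lemma. This contradiction proves the claim.

Let $\Omega=\{1/2\le|\xi|\le2\}$, which contains the support of $\widetilde\phi$. By the claim, for each $\xi\in\Omega$ there are $L+1$ values $\tau_\nu$ for which the matrix $(\alpha_l(\tau_\nu,\xi))_{\nu,l}$ is invertible. It remains invertible near $\xi$. Cover $\Omega$ by finitely many such neighborhoods, and collect all the values into a vector $\tau^0\in(0,\infty)^J$.

The $J\times(L+1)$ matrix $\mathbf A(\tau,\xi)=(\alpha_l(\tau_\nu,\xi))_{\nu,l}$ has full column rank on $\{\tau^0\}\times\Omega$. By continuity it has full column rank on a neighborhood of $\mathcal T\times\Omega$, for a small cube $\mathcal T$ centered at $\tau^0$. Define
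$$\big(\widetilde{\Gamma^{l\nu}}(\xi)\big)_{l,\nu}=\widetilde\phi(\xi)\,(\mathbf A^*\mathbf A)^{-1}\mathbf A^*(\tau,\xi)$$
on $\Omega$, and set it equal to zero elsewhere. These functions are smooth in $\xi$ and supported in $\Omega$, and each of their derivatives is bounded uniformly in $\tau\in\mathcal T$. This gives the stated integral bounds.

By construction, $\sum_\nu\widetilde{\Gamma^{l\nu}}(\xi)\alpha_i(\tau_\nu,\xi)=1\{i=l\}\widetilde\phi(\xi)$. Each side of (7) acts on $g_i$ by convolution with a finite measure having all absolute moments, and the Fourier transforms of these measures agree. Hence (7) holds. □

### Lemma 4

*Proof.* We use three classical inequalities. The first two are Lemma 2.3.1 and Proposition A.1.2 of van der Vaart and Wellner (1996). The third is Corollary 1.8 of Nagaev (1979).

- *Symmetrization.* For IID processes $z_t$, independent random signs $\varepsilon_t$, and convex nondecreasing $\Phi$, we have $E\Phi(\|\sum(z_t-Ez_t)\|)\le E\Phi(2\|\sum\varepsilon_tz_t\|)$, where $\|\cdot\|$ is the supremum norm.
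- *Lévy.* For independent symmetric $z_t$, both $P(\max_j\|\sum_{t\le j}z_t\|>y)$ and $P(\max_t\|z_t\|>y)$ are at most $2P(\|\sum_tz_t\|>y)$.
- *Fuk–Nagaev.* For independent centered real $z_t$ and $s\ge2$, we have $P(|\sum z_t|>y)\le C_sy^{-s}\sum E|z_t|^s+2\exp(-c_sy^2/\sum Ez_t^2)$.

Write $h=h_n$, and let $G'\subset I$ be a compact interval containing $G$ in its interior. For $x\in G$ and $X_t\notin G'$, we have $|M((X_t-x)/h)|\le C_jh^j$. These observations contribute $O_p(nh^j)$ to $\|\Sigma_n^V\|_G$, because $E|V|<\infty$. It remains to treat $X_t\in G'$. We begin with (b).

*Truncation.* Put $b=(nh\log n)^{1/2}+(n\log^\kappa n)^{1/p}$. Fix $A\ge1$, and let $V_t'=Y_t1\{X_t\in G',|Y_t|\le Ab\}$. Since $m$ is bounded on $G'$, the tail and conditional variance bounds for $u$ carry over to $Y$ there. Hence
$$\limsup_nnP(X\in G',|Y|>Ab)\le CA^{-p},\qquad nE|V'|^{p+1}\le CnAb\log^\kappa(Ab)\le C_Ab^{p+1}.$$
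The last step uses $nb^{-p}\log^\kappa b=O(1)$. Truncation changes the expectation of the kernel sum by at most $Cnh/b\le Cb$, by the conditional second moment bound. Since $A$ is arbitrary, it suffices to prove $\|\Sigma_n^{V'}\|_G=O_p(b)$ for fixed $A$.

*Reduction to windows.* Let
$$U(y)=\sum_t\big(V_t'1\{X_t\le y\}-E[V'1\{X\le y\}]\big),\qquad W_i=\sup_{ih\le y\le(i+1)h}|U(y)-U(ih)| .$$
We have $M(\psi_0)=-\int_{\psi_0}^\infty M'$ and $\int M'=0$. Therefore
$$|\Sigma_n^{V'}(x)|=\Big|\int M'(\psi)[U(x+h\psi)-U(x)]d\psi\Big|\le\max_iW_i\int|M'(\psi)|(|\psi|+3)d\psi .$$
At most $C/h\le Cn$ of the $W_i$ are not identically zero.

*Bounding the maximum.* Put $\Xi_i=\sum_t\varepsilon_tV_t'1\{ih<X_t\le(i+1)h\}$, and let $H\ge1$. Apply symmetrization with $\Phi(w)=(w-2Hb)_+$. Then apply Lévy's inequality conditionally on the data, with the $X_t$ in increasing order. This gives
$$E\max_iW_i\le2Hb+4\sum_i\int_{Hb}^\infty P(|\Xi_i|>y)\,dy. \tag{12}$$
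We have $E\Xi_i^2\le Cnh$. The Fuk–Nagaev inequality with $s=p+1$ bounds the sum in (12) by
$$C(Hb)^{-p}\,nE|V'|^{p+1}+Cn\int_{Hb}^\infty e^{-cy^2/(nh)}dy\le C_Ab+Cb\,n^{1-cH^2}.$$
Taking $H$ large proves (b).

For (a), take $V_t'=1\{X_t\in G'\}$ and $b=(nh\log n)^{1/2}$, so that $b\le nh$ for large $n$. Bernstein's inequality gives $P(|\Xi_i|>y)\le2\exp(-cy\log n/b)$ for $y\ge b$. Thus (12) is again $O(b)$ for large $H$. Finally, $E\hat f_k=M_h[f]\to f$ uniformly on $G$. □

### Localization and a basic identity

Given $G$, choose a compact interval $G'\subset I$ containing $G$ in its interior. Choose $\chi_1,\chi_2\in C_c^\infty(I)$ with $\chi_1=1$ near $G'$ and $\chi_2=1$ near $\operatorname{supp}\chi_1$. In the proofs of Theorems 1–3 we replace $f$ by $\chi_1f$ and $m$ by $\chi_2m$.

The original $f$ and $mf$ are integrable, and $M$ decreases rapidly. So this replacement changes $N_h$, and $D_h$ when it is defined, by $O(h^j)$ on $G'$ for every $j$. It turns $F_l$ into $\chi_1F_l$.

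After localization, $m$ and $f$ are bounded and uniformly continuous on $\mathbb R$, $f\ge c$ on $G'$, and $\sup_h\|N_h\|_\infty<\infty$. Write $\omega_g(h)=\sup_{|y-z|\le h}|g(y)-g(z)|$, so that $|g(x+hv)-g(x)|\le\omega_g(h)(1+|v|)$.

Let $L=\lfloor\rho\rfloor$, let $P$ be any polynomial of degree at most $L$, and put $e=m-P$. Expanding $P(y)$ about $y+h\psi$ gives
$$P(y+h\psi)-P(y)=\sum_{l=1}^L\frac{(-1)^{l+1}(h\psi)^l}{l!}P^{(l)}(y+h\psi).$$
Consequently, for every $y\in\mathbb R$,
$$N_h(y)=\sum_{l=1}^Lh^lA_{l,h}(P^{(l)}f)(y)+\int M(\psi)[e(y+h\psi)-e(y)]f(y+h\psi)\,d\psi . \tag{13}$$

### Theorem 1

*Proof.* Use (13) with $y=x\in G$, and with $P=P_{x,h}$ from Lemma 1 applied to $m$. The last integral is $O_q(h^\rho)$.

For $1\le l<\rho$, let $Q_l$ be the polynomial from Lemma 1 applied to $F_l$. It has degree at most $L-l$. Since $P^{(l)}f-Q_l=(P-m)^{(l)}f+(F_l-Q_l)$, we have
$$h^lA_{l,h}(P^{(l)}f)(x)=h^lA_{l,h}Q_l(x)+O_q(h^\rho).$$
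Expanding each $Q_l$ about $x$ yields
$$\sum_{1\le l<\rho}h^lA_{l,h}Q_l(x)=\sum_{j=1}^L\frac{\mu_jh^j}{j!}\sum_{1\le l\le j,\ l<\rho}(-1)^{l+1}\binom jlQ_l^{(j-l)}(x). \tag{14}$$
For $j<\rho$, Lemma 1 gives $Q_l^{(j-l)}(x)=F_l^{(j-l)}(x)+O_q(h^{\rho-j})$. This produces the terms $\mu_jh^ja_j/j!$, and proves (8) for non-integer $\rho$.

If $\rho=L$, two terms remain: the term $j=L$ of (14) and the term $l=L$ of (13). The affine function $Q_l^{(L-l-1)}$ is within $O_q(h)$ of $F_l^{(L-l-1)}$ at both $x$ and $x+h$. Hence
$$Q_l^{(L-l)}=\delta_h\big[F_l^{(L-l-1)}\big](x)+O_q(1).$$
In the same way, the constant $P^{(L)}$ equals $\delta_h[m^{(L-1)}](x)+O_q(1)$. The two remaining terms therefore sum to $h^LD_h(x)/L!+O_q(h^L)$. □

### Theorem 2

*Proof.* Localize around $G$. By hypothesis, $\|N_h\|_{G'}=O_q(h^\rho)$ along $h_n$.

For small $h$, let $n$ be the last index with $h_n\ge h$. Then $h_{n+1}<h\le h_n$, and $n\to\infty$ as $h\to0$. So every small $h$ is within a factor $1+o(1)$ of a member of the sequence.

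*Step 1: separating the terms of (13).* Let $x\in G$ and $h=2^{-j}$. For a polynomial $P$ of degree at most $L$, put
$$\eta=\sup_v\,(1+|v|)^{-2L-3}\,|(m-P)(x+hv)| .$$
We show that, for all large $j$,
$$|\Pi_jm(x)|+\sum_{l=1}^Lh^l\,|\Pi_j(P^{(l)}f)(x)|\le c_jh^\rho+C\omega_f(h)\,\eta . \tag{15}$$

For large $j$ we can choose $\tau\in\mathcal T$ so that each $\tau_\nu h$ belongs to $\{h_n\}$. Set $g_0=f(x)e$ and $g_l=h^lP^{(l)}f$ for $1\le l\le L$. Identity (13) at bandwidth $\tau_\nu h$ becomes
$$\sum_{l=0}^L\tau_\nu^{\,l}A_{l,\tau_\nu h}\,g_l=N_{\tau_\nu h}-R_\nu,$$
where
$$R_\nu(y)=\int M(\psi)\,[e(y+\tau_\nu h\psi)-e(y)]\,[f(y+\tau_\nu h\psi)-f(x)]\,d\psi .$$
We have $|R_\nu(x+hv)|\le C\omega_f(h)\eta(1+|v|)^{2L+4}$, so $|\Gamma_h^{l\nu}[R_\nu](x)|\le C\omega_f(h)\eta$. Splitting the integral according to whether $x+hv\in G'$, we also get
$$|\Gamma^{l\nu}_h[N_{\tau_\nu h}](x)|\le C\|N_{\tau_\nu h}\|_{G'}+Ch^{\rho+1}\le c_jh^\rho .$$
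Now (15) follows from Lemma 3, because $\phi_h[g_0]=f(x)\Pi_jm$ and $f(x)\ge c$.

*Step 2: a first Hölder exponent.* We use an iteration in the manner of Berens and Lorentz (1972). Take a smooth $\chi$ supported in the interior of $G'$, with $\chi=1$ near $G$, and put $g=\chi m$. Since $\chi$ is Lipschitz,
$$\int M(\psi)[g(x+h\psi)-g(x)]f(x+h\psi)\,d\psi=\chi(x)N_h(x)+O(h).$$
The left side equals $f(x)A_{0,h}g(x)+O(\omega_f(h)\omega_g(h))$. On $G'$ we may divide by $f(x)$. Off $G'$, the decay of $M$ gives $A_{0,h}g=O(h)$. Thus, for small $h\in\{h_n\}$,
$$\|M_h[g]-g\|_\infty\le Ch^{\min(\rho,1)}+C\omega_f(h)\omega_g(h).$$
The derivative of $M_h[g]$ is $-h^{-1}\int M'(\psi)[g(\cdot+h\psi)-g]\,d\psi$, which is bounded by $C\omega_g(h)/h$. Hence, for $0<\delta<1$,
$$\omega_g(\delta h)\le Ch^{\min(\rho,1)}+C(\omega_f(h)+\delta)\,\omega_g(h).$$
By using a member of the sequence in $[h/2,h]$, we obtain the same inequality for all small $h$, with a larger $C$.

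Fix $\delta$ so small that the coefficient of $\omega_g(h)$ is at most $1/2$ for small $h$. Iteration shows that $\omega_g(\delta^ih_0)$ decreases geometrically in $i$, for a fixed small $h_0$. So $\omega_g(h)=O(h^{2\gamma})$ for some $\gamma\in(0,\rho)$. Since $\int\phi=0$ and $m=g$ near $G$,
$$\|\Pi_jm\|_G=O(2^{-2\gamma j}). \tag{16}$$

*Step 3: the full smoothness of $m$.* We absorb the last term of (15) by means of a distance weight, as is done in interior Schauder estimates. Put
$$w(x)=\operatorname{dist}(x,\mathbb R\setminus G)^{L+2},\qquad\theta_i=\|w\,\Pi_im\|_\infty .$$
Then $w(x)\le C(w(y)+|x-y|^{L+2})$ for all $x,y$.

Let $x\in G$ and $h=2^{-j}$. Put $\bar m=\sum_{i\le j}\Pi_im=\varphi_h[m]$, and let $P$ be its Taylor polynomial of degree $L$ at $x$. Since $\|m-\bar m\|_\infty\le C$,
$$w(x)\,|(m-\bar m)(x+hv)|\le C\sum_{i>j}\theta_i+C|hv|^{L+2}.$$
Since $\|\Pi_im\|_\infty\le C$, identity (6) gives, for $|z-x|\le h|v|$,
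$$w(x)\,|(\Pi_im)^{(L+1)}(z)|\le C2^{i(L+1)}\big(\theta_i+|hv|^{L+2}+2^{-i(L+2)}\big).$$
Sum the last bound over $i\le j$, and apply Taylor's theorem to $\bar m-P$. Together the two bounds give
$$w(x)\,\eta\le Ch^{L+1}+C\sum_{i\ge0}\min\{1,2^{(i-j)(L+1)}\}\,\theta_i .$$
Multiply (15) by $w(x)$ and take the supremum over $x\in G$. As $L+1>\rho$, we get for large $j$
$$\theta_j\le c_j2^{-j\rho}+C\omega_f(2^{-j})\sum_{i\ge0}\min\{1,2^{(i-j)(L+1)}\}\,\theta_i . \tag{17}$$

For $H\ge1$, let $\lambda_j=\min(2^{j\rho},H2^{j\gamma})$. By (16), $\Theta=\|(\lambda_j\theta_j)_j\|_{\ell^q}$ is finite. We have $2^\gamma\le\lambda_{j+1}/\lambda_j\le2^\rho$, and therefore
$$\lambda_j\min\{1,2^{(i-j)(L+1)}\}\le2^{-\epsilon|i-j|}\lambda_i,\qquad\epsilon=\min(\gamma,L+1-\rho).$$
Multiply (17) by $\lambda_j$ and apply Young's inequality. Since $\omega_f(2^{-j})\to0$, there is a $j_0$, independent of $H$, such that
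$$\Theta\le\sum_{j<j_0}2^{j\rho}\theta_j+\|(c_j)\|_{\ell^q}+\tfrac12\Theta .$$
Subtracting $\Theta/2$ and letting $H\to\infty$ shows that $(2^{j\rho}\theta_j)\in\ell^q$. Lemma 2 gives $m\in\mathcal B^\rho_{\infty,q}(\operatorname{int}G)$. As $G$ was arbitrary, the original $m$ belongs to $\mathcal B^\rho_{\infty,q}(I)$.

*Step 4: the products.* The localized $m$ is now known to lie in $\mathcal B^\rho_{\infty,q}$. In (15), take $P=P_{x,h}$ from Lemma 1. Then $\eta=O_q(h^\rho)$, so $|\Pi_j(P^{(l)}f)(x)|\le c_jh^{\rho-l}$ for $x\in G$.

For $l<\rho$, Lemma 1 also gives $|\Pi_j((m-P)^{(l)}f)(x)|\le c_jh^{\rho-l}$. Adding the two bounds yields $\|\Pi_jF_l\|_G\le c_j2^{-j(\rho-l)}$. Lemma 2 and the arbitrariness of $G$ complete the proof. □

### Theorem 3

*Proof.* Theorem 1 shows that (iii) implies (ii), and (ii) clearly implies (i).

Assume (i). Theorem 2 gives R$(\rho)$, so (8) holds. If $\rho$ is an integer, then $\|D_h\|_G=O(|\log h|)$ by Lemma 1(b). Suppose S$(\rho)$(1) fails, and let $j<\rho$ be the least index with $\mu_ja_j\not\equiv0$. Dividing (8) by $h_n^j$ and letting $n\to\infty$ gives $\mu_ja_j\equiv0$, a contradiction.

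For integer $\rho$, (8) now gives $\|D_{h_n}\|_G=O(1)$. Let $h_{n+1}<h\le h_n$, and put $W(\psi)=\psi^\rho M(\psi)$. The derivative of $h^{-1}W(\cdot/h)$ with respect to $\log h$ has $L^1$ norm $\int|(\psi W)'|<\infty$. Hence $\|W_h[f]-W_{h_n}[f]\|_\infty\le C\log(h_n/h)$. By Lemma 1(b) and regularity of the sequence,
$$\|D_h-D_{h_n}\|_G\le C+C|\log h_n|\log(h_n/h_{n+1})=O(1).$$
This proves S$(\rho)$(2).

The last assertion follows from Theorems 1 and 2, since the right side of (8) is $O_q(h^\rho)$ for subcritical $\rho$. □

### Theorem 4

*Proof.* Write $h=h_n$, and put
$$z_t(x)=M\Big(\frac{X_t-x}h\Big)(Y_t-m(x)),\qquad Z_n=\sum_{t=1}^nz_t .$$
Then $EZ_n=nhN_h$ and $Z_n-EZ_n=\Sigma_n^Y-m\Sigma_n^1$. By Lemma 4(a), with probability tending to one,
$$c\le\hat f_k\le C\quad\text{and}\quad Z_n=nh\,\hat f_k\,(\hat m_k-m)\qquad\text{on }G. \tag{18}$$

Part (a) follows from (18), Theorem 1, and Lemma 4 with $j\ge\rho+1$.

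For (b), let $x_n$ maximize $|N_h|$ on $G$. By (18), $Z_n(x_n)=O_p(nh^{\rho+1})$. Take $G'$ as in the proof of Lemma 4. The observations outside $G'$ contribute $O_p(nh^{\rho+1})$ to $Z_n(x_n)-EZ_n(x_n)$. The others contribute a centered sum with variance $O(nh)$, and $(nh)^{1/2}=O(nh^{\rho+1})$ by hypothesis.

So the nonrandom sequence $nhN_h(x_n)$ is $O_p(nh^{\rho+1})$. This means that $\|N_{h_n}\|_G=O(h_n^\rho)$, and Theorem 3 applies. □

### Theorem 5

*Proof.* Put $p=2+1/\rho$, $\kappa=1+1/\rho$ and $b_n=nh_n^{\rho+1}$. Then $b_n$ is a constant multiple of $(n\log^\kappa n)^{1/p}$. All three terms of (9) therefore have order $h_n^\rho$, and Theorem 4(a) proves sufficiency.

Conversely, assume (10). Theorem 4(b) gives R$(\rho)$ and S$(\rho)$. It remains to prove the tail condition.

Fix $G$, let $G'\subset I$ be a compact interval containing $G$ in its interior, and write $\|\cdot\|=\|\cdot\|_{G'}$. By (18) on $G'$, there is an $A$ such that $P(\|Z_n\|>Ab_n)\le1/8$ for large $n$. Let $z_t'$ be independent copies of the $z_t$, with sum $Z_n'$. Lévy's inequality gives
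$$P\big(\max_t\|z_t-z_t'\|>2Ab_n\big)\le2P\big(\|Z_n-Z_n'\|>2Ab_n\big)\le\tfrac12 .$$
By independence, $nP(\|z_1-z_1'\|>2Ab_n)\le\log2$.

Since $\|z_1'\|\le C(|Y_1'|+1)$ and $b_n\to\infty$, we have $P(\|z_1'\|\le Ab_n)\ge1/2$ for large $n$. It follows that $P(\|z_1\|>3Ab_n)\le2/n$.

Choose $\psi_0$ with $M(\psi_0)\ne0$. If $X_1\in G$ and $n$ is large, then $X_1-h_n\psi_0\in G'$. Evaluating $z_1$ at this point gives $\|z_1\|\ge|M(\psi_0)|\,(|u_1|-2\|m\|)$. Hence there is an $A'$ such that, for large $n$,
$$P(X\in G,\ |u|>A'b_n)\le2/n .$$
For $A'b_n\le y<A'b_{n+1}$ we have $1/n\le Cy^{-p}(\log y)^\kappa$. This proves T$(p,\kappa)$. □

### Corollaries 1 and 2

*Proof.* For Corollary 1(a), let $1\le l<\rho$. Both $m^{(l)}$ and $f$ belong to the algebra $\mathcal Z^{\rho-l}(I)$, so R$(\rho)$ holds. Since $f$ is locally Hölder, $\rho$ is subcritical, and S$(\rho)$ follows.

For Corollary 1(b), sufficiency follows from the same algebra property. Necessity follows from $f=F_1/m'$ and $1/m'\in\mathcal Z^{\rho-1}(I)$.

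For Corollary 2, R$(2)$ amounts to the first two conditions in (11). Since $\mu_1=0$ and $\mu_2\ne0$, S$(2)$ says that $2\delta_h[m'f]-f\delta_h[m']$ is bounded on each $G$ as $h\to0$. Direct multiplication gives
$$\delta_h[m'f^2]=f\big(2\delta_h[m'f]-f\delta_h[m']\big)+\big(f(\cdot+h)-f\big)\big(\delta_h[m'f]-f\delta_h[m']\big).$$
Under R$(2)$, the last product tends to zero uniformly on $G$, by Lemma 1(b) and Hölder continuity of $f$. So S$(2)$ holds if and only if $m'f^2$ is locally Lipschitz. Now apply Theorems 3 and 5. □

### Theorem 6

*Proof.* Write $h=h_n$. Theorem 1 gives $N_h(x)=O_q(h^\rho)$. In both cases of the bandwidth hypothesis, it follows that $(nh)^{-1/2}EZ_n(x)=(nh)^{1/2}N_h(x)\to0$.

Observations outside a small fixed neighborhood of $x$ contribute $O_p(nh^j)$ to $Z_n(x)-EZ_n(x)$. This is $o_p((nh)^{1/2})$ for $j>\rho+1$. The remaining summands are IID. By dominated convergence, their total variance is
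$$nh\Big(\sigma^2(x)f(x)\int M^2+o(1)\Big).$$
Their absolute moments of order $2+\delta$ sum to $O(nh)$.

Lyapunov's theorem, or Chebyshev's inequality if $\sigma^2(x)=0$, gives $(nh)^{-1/2}Z_n(x)\xrightarrow{d}\mathcal N(0,\sigma^2(x)f(x)\int M^2)$. The result follows from (18) and Lemma 4(a). □

## References

Bahouri, H., Chemin, J.-Y., and Danchin, R. (2011). *Fourier Analysis and Nonlinear Partial Differential Equations.* Springer.

Berens, H. and Lorentz, G. G. (1972). Inverse theorems for Bernstein polynomials. *Indiana University Mathematics Journal*, 21:693–708.

Bertin, K. and Rivoirard, V. (2009). Maxiset in sup-norm for kernel estimators. *TEST*, 18:475–496.

Comte, F. and Marie, N. (2021). On a Nadaraya-Watson estimator with two bandwidths. *Electronic Journal of Statistics*, 15. arXiv:2001.09445.

Einmahl, U. and Mason, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Annals of Statistics*, 33:1380–1403.

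Fan, J. (1992). Design-adaptive nonparametric regression. *Journal of the American Statistical Association*, 87:998–1004.

Giné, E., Koltchinskii, V., and Zinn, J. (2004). Weighted uniform consistency of kernel density estimators. *Annals of Probability*, 32:2570–2605.

Hansen, B. E. (2008). Uniform convergence rates for kernel estimation with dependent data. *Econometric Theory*, 24:726–748.

Hardy, G. H. (1916). Weierstrass's non-differentiable function. *Transactions of the American Mathematical Society*, 17:301–325.

Kerkyacharian, G. and Picard, D. (1993). Density estimation by kernel and wavelets methods: optimality of Besov spaces. *Statistics & Probability Letters*, 18:327–336.

Lamy, X. and Mironescu, P. (2015). Characterization of function spaces via low regularity mollifiers. *Discrete and Continuous Dynamical Systems*, 35:6015–6030.

Lee, N. K. (2014). A class of local constant kernel estimators for a regression in a Besov space. Working Paper 14-11, Department of Economics, University of Colorado Boulder.

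Mynbaev, K. and Martins-Filho, C. (2010). Bias reduction in kernel density estimation via Lipschitz condition. *Journal of Nonparametric Statistics*, 22:219–235.

Nagaev, S. V. (1979). Large deviations of sums of independent random variables. *Annals of Probability*, 7:745–789.

Shapiro, H. S. (1968). A Tauberian theorem related to approximation theory. *Acta Mathematica*, 120:279–292.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10:1040–1053.

Triebel, H. (1983). *Theory of Function Spaces.* Birkhäuser.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.
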